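\documentclass[9pt,technote]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Almost Sure Convergence of Randomized Positive Iterations
and Distributed PageRank under Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed randomized PageRank algorithms (DRPA) are iterations driven
by independent and identically distributed (iid) nonnegative matrices.
We find the threshold at which such an iteration ceases to tolerate
delays that are independent of the matrices. Suppose that the mean
matrix is irreducible, no row vanishes, some row can have two nonzero
entries, and the nonzero entries are bounded above and away from zero.
Let $\gamma$ be the minimum over $0<p\le1$ of $p^{-1}\log\rho(M(p))$,
where $M(p)$ is the matrix of entrywise $p$th moments. If $\gamma<0$,
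the homogeneous iteration is almost surely stable under all bounded
delays. If $\gamma>0$, uniformly random delays of large range make it
diverge. When the minimum is attained at $p<1$, we also obtain sharp
logarithmic asymptotics for the smallest destabilizing delay bound near
the threshold. For DRPA with teleportation parameter $\alpha<1/3$, the
worst-case almost sure convergence exponent under bounded delays lies
between $\alpha/(1-\alpha)$ and $\log_{3/2}(1/(1-\alpha))$. In
particular, the delay-free exponent $1/2$ can be lost at $\alpha=0.15$.
\end{abstract}

\section{Introduction}

PageRank orders the $n$ pages of a web by means of its links. Let
$A=[a_{ij}]$ be the column-stochastic link matrix, in which
$a_{ij}=1/n_j$ when one of the $n_j$ outgoing links of page $j$ points
to page $i$. Given $\alpha\in(0,1)$, the PageRank vector is the solution
of
\begin{align}
x^*=(1-\alpha)Ax^*+\frac{\alpha}{n}\mathbf 1.\label{pr}
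\end{align}

In the DRPA of Ishii and Tempo \cite{IT}, a randomly chosen page
exchanges values with its neighbors at each step, and $x^*$ is estimated
by the time average of the state. Zhao, Chen, and Fang \cite{ZCF} proved
that for iid choices this average converges almost surely (a.s.) with
error $o(k^{-1/2+\epsilon})$. They left communication delays as a
problem for future work. Almost sure convergence was extended to a class
of randomized affine dynamics in \cite{Rav}. Other PageRank algorithms
have since been designed for speed \cite{SI} or for tolerance of delays
\cite{Cha}. To our knowledge, the effect of delays on the almost sure
rate of DRPA itself has not been determined.

There is a general question behind this one. By the theorem of Chazan
and Miranker \cite{CM}, a deterministic iteration with matrix $B$
converges under all asynchronous schedules with bounded delays if and
only if $\rho(|B|)<1$. In particular, bounded delays never destabilize a
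nonnegative iteration; see also \cite{BT}\cite{FCJ}. What is the
corresponding condition for almost sure convergence when the nonnegative
matrix is drawn afresh at each step? Taking expectations shows that
$\rho(EB)<1$ is sufficient, and criteria of this first-moment type are
developed in \cite{CMRW}. Stability without delays is obviously
necessary. In general the true threshold is neither of these.

The main objective of the note is to identify it. Under nondegeneracy
assumptions, and for delays independent of the matrices, Theorem
\ref{T1} expresses the threshold by a minimization in one variable.
Theorem \ref{T2} determines, when the minimizer is interior, how long the
delays must be to destabilize an iteration just beyond the threshold. It
shows that on the logarithmic scale no delay pattern does better than
uniformly random delays. Theorems \ref{T3} and \ref{T4} treat DRPA. Its
averages stay strongly consistent under almost linear delays, but stale
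values can create heavy tails that lower the convergence exponent to
order $\alpha$.

Several ideas come from the study of disordered systems. The formula for
the threshold is the free energy of a directed polymer on a tree
\cite{DS}. Its use as an upper bound is the fractional moment method,
see \cite{CV}, and Cook and Derrida \cite{CD} proposed it for products
of large sparse random matrices. The correction in Theorem \ref{T2} is of
the kind predicted by Brunet and Derrida \cite{BD} and proved, using
\cite{GHS}, by B\'erard and Gou\'er\'e \cite{BG} for a population in
which the best particles are selected. Our Lemma \ref{L3} follows their
scheme, and the sine test functions are standard in that subject
\cite{K78}. In our problem nothing is selected, weights add when paths
meet, and the stability bound must hold for every pattern of delays. The
heavy tails in Theorem \ref{T4} arise by Kesten's mechanism \cite{K73}.

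Section II describes the model and states the results, and Section III
proves them. Section IV covers simultaneous updates by several pages,
and Section V concludes the note.

{\em Notations.} We write $\rho(\cdot)$ for the spectral radius,
$\mathbf 1$ for the all-ones vector, $I_{[\cdot]}$ for an indicator, and
$\|\cdot\|_p$ for the $L^p$ norm of a random variable. The norm
$\|\cdot\|$ of a vector or matrix is the sum of the absolute values of
its entries. Vector inequalities are entrywise. The constant $C$ may
change from line to line, and $a\asymp b$ means $C^{-1}b\le a\le Cb$.

\section{Randomized Iterations and DRPA with Delays}

Let $n\ge2$. We consider the iteration
\begin{align}
x_i(k)=\sum_{j=1}^nB_{ij}(k)\,x_j\big(k-1-\tau_{ij}(k)\big),\quad k\ge1,
\label{it}
\end{align}
where $x(0)$ is a deterministic positive vector and $x(k)=x(0)$ for
$k<0$. The nonnegative integer $\tau_{ij}(k)$ is the age of the copy of
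$x_j$ that node $i$ uses. We need the following conditions.

\begin{itemize}
\item[A1)] The matrices $B(k)$ are iid copies of a nonnegative matrix $B$
whose nonzero entries lie in a fixed compact subset of $(0,\infty)$.
Almost surely no row of $B$ is zero, with positive probability some row
has at least two nonzero entries, and $EB$ is irreducible.
\item[A2)] The family $\{\tau_{ij}(k)\}$ is independent of the sequence
$\{B(k)\}$.
\end{itemize}

All deterministic delays satisfy A2). By {\em uniform delays of range
$D$} we mean delays satisfying A2) with $\tau_{ii}(k)=0$ and with the
$\tau_{ij}(k)$, $i\ne j$, iid uniform on $\{0,\dots,D\}$. Under these
delays every node knows its own current value.

For complex $z$ and real $p$ define
\begin{align}
&M_{ij}(z)=E\big[B_{ij}^z\,I_{[B_{ij}>0]}\big],\quad
\Lambda(p)=\log\rho(M(p)),\nonumber\\
&\gamma=\min_{0<p\le1}\frac{\Lambda(p)}{p}.\label{gam}
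\end{align}

\begin{lemma}\label{L1}
Under A1), $\Lambda$ is analytic and convex, and $\Lambda(0)>0$. The
minimum in (\ref{gam}) is attained at a unique point $p_*$, and $p_*<1$
if and only if $\Lambda'(1)>\Lambda(1)$. In that case
$\Lambda'(p_*)=\gamma$ and $\Lambda''(p_*)>0$.
\end{lemma}

\begin{theorem}\label{T1}
Assume A1) and A2).
\begin{itemize}
\item[i)] If $\gamma<0$ and $\tau_{ij}(k)=o(k)$ for all $i,j$, then
$x(k)\to0$ a.s.
\item[ii)] If $\gamma\le0$ and all delays are at most $D$, then
$$\limsup_{k\to\infty}\frac1k\log\|x(k)\|\le\frac{\gamma}{D+1}\quad
\mathrm{a.s.}$$
\item[iii)] If $\gamma>0$, then for all sufficiently large $D$, under
uniform delays of range $D$, every $x_i(k)$ tends to infinity
exponentially fast a.s.
\end{itemize}
\end{theorem}

Thus bounded delays can cause exponential growth if and only if
$\gamma>0$. For deterministic $B$ the minimum is at $p=1$ and
$\gamma=\log\rho(B)$, which is the classical threshold.

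\begin{remark}
Let $n=2$, and let all four entries of $B$ equal $s\zeta$, where
$\zeta=100$ with probability $0.1$ and $\zeta=1$ otherwise. Up to
rounding, the first-moment condition reads $s<0.046$, and almost sure
stability without delays reads $s<0.315$. The threshold of Theorem
\ref{T1} is $s=0.070$, with $p_*\approx0.545$.
\end{remark}

Multiplying $B$ by a gain $g$ adds $\log g$ to $\gamma$, so the critical
gain for arbitrarily long delays is $e^{-\gamma}$. The next result gives
the critical gain for delays bounded by $D$.

\begin{theorem}\label{T2}
Assume A1), A2), and $p_*<1$, and put
$\chi=\frac{\pi^2}{2}p_*\Lambda''(p_*)$. Fix $c>0$, and replace $B(k)$ in
(\ref{it}) by $gB(k)$, where
$$g=\exp\Big(-\gamma+\frac{c}{\log^2D}\Big).$$
The following assertions hold for all sufficiently large $D$.
\begin{itemize}
\item[i)] If $c<\chi$, then under any delays bounded by $D$, $x(k)\to0$
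exponentially fast a.s.
\item[ii)] If $c>\chi$, then under uniform delays of range $D$, every
$x_i(k)\to\infty$ exponentially fast a.s.
\end{itemize}
\end{theorem}

\begin{remark}
The solution is monotone in $g$. Hence, if $p_*<1$ and
$g=e^{-\gamma+\epsilon}$, the smallest delay bound that allows
exponential growth is
$$\exp\big((1+o(1))\sqrt{\chi/\epsilon}\big)\quad\mbox{as }
\epsilon\downarrow0.$$
By comparison of absolute values, the stability assertions of both
theorems also apply to matrices with signs, with $\gamma$ and $\chi$
computed from $|B|$. We do not claim necessity in that case.
\end{remark}

We now turn to DRPA. Let $A$ be any column-stochastic matrix, and let
$\{\theta(k)\}$ be iid and uniform on $\{1,\dots,n\}$. As in
\cite{IT}\cite{ZCF}, define
$$(A_h)_{ij}=\begin{cases}a_{ij},&i=h\mbox{ or }j=h,\\
1-a_{hi},&i=j\ne h,\\0,&\mbox{otherwise,}\end{cases}$$
and $\alpha_1=2\alpha/(n-\alpha(n-2))$, $\beta=1-\alpha_1$. With
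$B(k)=\beta A_{\theta(k)}$, the delayed algorithm is
\begin{align}
x_i(k)&=\sum_jB_{ij}(k)\,x_j\big(k-1-\tau_{ij}(k)\big)
+\frac{\alpha_1}{n},\label{drpa}\\
\overline x_k&=\frac1k\sum_{l=1}^kx(l).\nonumber
\end{align}
Here $x(k)=x(0)$ for $k<0$, and $x(0)$ is a probability vector. Without
delays every $x(k)$ is a probability vector, which is essential in
\cite{ZCF}. With delays the state can be unbounded. Put
$$\delta_-=\min\Big\{\frac12,\frac{\alpha}{1-\alpha}\Big\},\qquad
\delta_+=\log_{3/2}\frac1{1-\alpha}.$$

\begin{theorem}\label{T3}
Consider (\ref{drpa}) with any column-stochastic $A$. Let the delays be
independent of $\{\theta(k)\}$ and satisfy $\tau_{ij}(k)\le d(k)$, where
$d(k)\ge1$ is deterministic and nondecreasing.
\begin{itemize}
\item[i)] If $d(k)=o(k)$, then $E\|\overline x_k-x^*\|\to0$.
\item[ii)] If $d(k)=O(k/\log^bk)$ with $b>1/\delta_--1$, then
$\overline x_k\to x^*$ a.s.
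\item[iii)] If $d(k)=O(k^a)$ with $0\le a<1$, then
$\|\overline x_k-x^*\|=o(k^{-(1-a)\delta})$ a.s.\ for every
$\delta<\delta_-$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{T4}
Let $\alpha<1/3$, and let the web be a directed cycle of three pages.
The following hold for (\ref{drpa}) with deterministic delays satisfying
$\tau_{ii}(k)=0$.
\begin{itemize}
\item[i)] For every $\delta>\delta_+$ there are bounded delays for which
$\limsup_kk^\delta\|\overline x_k-x^*\|=\infty$ a.s.
\item[ii)] For every $0<b<1/\delta_+-1$ there are delays of size
$O(k/\log^bk)$ for which $\limsup_k\|\overline x_k\|=\infty$ a.s.
\end{itemize}
\end{theorem}

\begin{remark}
For $\alpha\ge1/3$ the rate of \cite{ZCF} survives all bounded delays on
every web. For $\alpha<1/3$ the worst-case exponent is determined within
a factor $2.5$. At $\alpha=0.15$ it lies between $0.176$ and $0.401$. In
Theorem \ref{T4} ii) the estimates converge in mean and yet are a.s.\
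unbounded.
\end{remark}

\section{Convergence Analysis}

In statements about arbitrary delays we condition on the delays and
treat them as deterministic. Call a pair $(i,k)$ a {\em site} with time
$k$. For each $j$ with $B_{ij}(k)>0$, draw an edge of weight $B_{ij}(k)$
from $(i,k)$ to $(j,k-1-\tau_{ij}(k))$. The weight of a path is the
product of its edge weights. The solution $x_i(k)$ of (\ref{it}) is the
sum, over paths from $(i,k)$ stopped at their first nonpositive time, of
the weight times the initial value at the endpoint. When convenient we
extend the iid sequences to $k\le0$.

{\em Proof of Lemma \ref{L1}:} The matrix $M(p)$ is irreducible, so its
Perron root is simple. The root and a Perron vector $v(p)>0$ are
therefore analytic near the real axis. All row sums of $M(0)$ are at
least $1$ and one exceeds $1$, so $\Lambda(0)>0$.

The weights $e^{-\Lambda(p)}B_{ij}^pv_j/v_i$, summed over $j$ with
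$B_{ij}>0$ and averaged over $B$, have total $1$. They define a Markov
transition from $i$ to $(j,B)$. Differentiate this identity twice in $p$
and average over the stationary law of the chain. With $h_i=(\log v_i)'$
this shows that $\Lambda''(p)$ is the mean square of
$\log B_{ij}+h_j-h_i-\Lambda'(p)$. Hence $\Lambda''\ge0$. If
$\Lambda''(p)=0$ at one point, this variable vanishes a.s. Then $M(q)$ is
similar to $e^{q\Lambda'(p)}M(0)$ for all $q$, and $\Lambda$ is affine.

The derivative of $\Lambda(p)/p$ has the sign of $p\Lambda'-\Lambda$.
This function is analytic, nondecreasing on $[0,1]$, negative at $0$, and
constant if $\Lambda$ is affine. The remaining assertions follow.
\hfill$\blacksquare$

In Lemmas \ref{L2} and \ref{L3} and in the proof of Theorem \ref{T2} we
assume $p_*<1$ and replace $B$ by $e^{-\gamma}B$. Thus
$\Lambda(p_*)=\Lambda'(p_*)=0$. We write $\ell=\log D$ and
$g_c=e^{c/\ell^2}$, and take $D$ large. Fix $K\ge2$ such that the nonzero
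entries of the matrices $g_cB$ under consideration lie in $[1/K,K]$.
Constants do not depend on $D$ or on the delays unless this is indicated.
Sums over $j$ run over the nonzero entries of the row concerned.

\begin{lemma}\label{L2}
Fix $c,w>0$ and put $\omega=\pi p_*/(w\ell)$. There are real numbers
$p=p_*+O(\ell^{-2})$, $\vartheta_i=O(\ell^{-1})$, $r_i\asymp1$, and
$$\lambda=p_*\big(c-\chi/w^2+o(1)\big)\ell^{-2}$$
such that the functions
$\phi_i(y)=r_iy^p\sin(\omega\log y+\vartheta_i)$ satisfy
\begin{align}
E\sum_j\phi_j(g_cB_{ij}y)=e^\lambda\phi_i(y),\quad y>0.\label{eig}
\end{align}
\end{lemma}

{\em Proof:} Continue $\Lambda$ and $v$ analytically near $p_*$. For
$z=p+\mathrm i\omega$ we have
$\omega^{-1}\mathrm{Im}\,\Lambda(z)=\Lambda'(p)+O(\omega^2)$. Since
$\Lambda'(p_*)=0<\Lambda''(p_*)$, some $p=p_*+O(\ell^{-2})$ makes this
quantity equal to $-c/\ell^2$. Then $\lambda=\Lambda(z)+cz/\ell^2$ is
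real, and
$$\lambda=cp_*\ell^{-2}-\tfrac12\Lambda''(p_*)\omega^2+O(\ell^{-4}).$$
Take $\phi_i(y)=\mathrm{Im}(v_i(z)y^z)$ and use
$g_c^zM(z)v(z)=e^\lambda v(z)$. \hfill$\blacksquare$

We call $\omega\log y+\vartheta_i$ the phase. At $y=D^{s/p_*}$ with $s$
bounded, the phase is $\pi s/w+O(\ell^{-1})$ and $y^p\asymp D^s$.

{\em Proof of Theorem \ref{T2} i):} Choose $c'\in(c,\chi)$, then $w>1$
with $c'<\chi/w^2$, and then $\eta>0$ with $w-2\eta>1$. Lemma \ref{L2}
for $(c',w)$ gives $\lambda<0$.

{\em Step 1: a subadditive test function.} Put $y_-=D^{\eta/p_*}$ and
$y_+=D^{(w-\eta)/p_*}$. On $[y_-/K,Ky_+]$ the phases stay in a compact
subset of $(0,\pi)$. There $\phi_i(y)\asymp y^{p_*}$, and
$$y\phi_i'(y)/\phi_i(y)=p+\omega\cot(\omega\log y+\vartheta_i)\in(0,1),$$
because $0<p_*<1$. Let $\psi_i=\phi_i$ on this interval, extend it as a
constant on each side within $(0,\infty)$, and put $\psi_i(0)=0$. Then
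$\psi_i$ is nondecreasing and $\psi_i(y)/y$ is nonincreasing, so
$\psi_i$ is subadditive. Moreover,
\begin{align}
E\sum_j\psi_j(g_{c'}B_{ij}y)\le\psi_i(y)+CD^\eta,\quad0\le y\le y_+.
\label{sup}
\end{align}
For $y\ge y_-$ this follows from (\ref{eig}), and for $y<y_-$ each term
on the left is at most $CD^\eta$. Also $\psi_i(y)\ge C^{-1}D^{w-\eta}$
for $y\ge y_+$.

{\em Step 2: running backward.} Fix $(i,k)$. We define arrays $Y^t$ of
masses on sites for $t=k,k-1,\dots$. The array $Y^k$ is a unit mass at
$(i,k)$. To obtain $Y^{t-1}$, remove the mass $y$ at each site $(h,t)$ and
add $g_cB_{hj}(t)y$ at $(j,t-1-\tau_{hj}(t))$ for every $j$. The array
$Y^t$ is nonzero, is independent of $B(t)$, and lives on the $n(D+1)$
sites with times in $[t-D,t]$. Furthermore, $x_i(k)$ is at most
$\|x(0)\|$ times the total mass of $Y^0$.

Split the backward evolution into cycles. At the start of a cycle, let
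$Y'$ be the current array rescaled to have largest entry $y_-$. Evolve
$Y'$ with the larger gain $g_{c'}$, and put $T=\lceil\ell^4\rceil$. The
cycle {\em fails} and ends as soon as an entry of $Y'$ exceeds $y_+$.
Otherwise it {\em succeeds} and ends after $T(D+1)$ steps.

Let $\Psi$ be the sum of $\psi_j(Y'_{j,s})$ over all sites $(j,s)$.
Initially $\Psi\le CD^{1+\eta}$. By subadditivity and (\ref{sup}), each
step of the cycle increases $\Psi$ by at most $CD^\eta$ in conditional
mean. Optional stopping and Markov's inequality bound the conditional
probability of failure by
$$CTD^{1+\eta}/D^{w-\eta}\le1/2.$$

{\em Step 3: decay.} All entries of $Y'$ are at most $(1+nK)y_+$
throughout a cycle, including its last step. So the logarithm of the
largest entry of $Y$ never rises by more than $C\ell$ within a cycle. In
a successful cycle all mass moves along at least $T$ edges, since an edge
spans at most $D+1$ time units. Using $g_c$ in place of $g_{c'}$ then
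saves a factor of at least $e^{(c'-c)T/\ell^2}$. The increase of the
logarithm over the $r$th cycle is thus at most
$$Z_r=C\ell-(c'-c)\ell^2I_{[\mbox{\scriptsize cycle $r$ succeeds}]}.$$
These variables are bounded and have conditional means at most $-1$.

By Azuma's inequality, $\mathbb P\{Z_1+\dots+Z_r>-r/2\}\le e^{-a_Dr}$,
where $a_D>0$ does not depend on $(i,k)$. At least
$r_k=\lfloor k/(T(D+1))\rfloor$ cycles are completed by the time $t=0$.
A union bound over $r\ge r_k$ gives $x_i(k)\le C_De^{-r_k/2}$ outside an
event of probability exponentially small in $k$. The Borel--Cantelli
lemma finishes the proof. \hfill$\blacksquare$

For instability we first work on a tree. Each vertex $u$ has a type in
$\{1,\dots,n\}$ and its own independent copy $B^u$ of $B$. A vertex of
type $i$ has one child of type $j$ for each $B^u_{ij}>0$, joined to it by
an edge of weight $g_cB^u_{ij}$. The edge is {\em diagonal} if $j=i$. An
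{\em exploration} inspects the matrices $B^u$ one at a time, each after
that of its parent, and chooses the next vertex from the matrices already
seen.

\begin{lemma}\label{L3}
Let $c>\chi$. There is $\eta_0\in(0,1)$ such that, for large $D$, there
is an integer $L=O(\ell^3)$ with the following property. For every root
type, some finite exploration inspects at most $D^{1-\eta_0}$ vertices on
average and, with probability at least $1-2/D$, finds a path of $L$
edges from the root. The edges are not all diagonal, the weight of the
path is at least $e$, and its last vertex has not been inspected.
\end{lemma}

{\em Proof:} Fix $c'\in(\chi,c)$ and put $w_0=\sqrt{\chi/c'}<1$.

{\em Step 1: obtaining many vertices.} By A1) every vertex has a child.
It also has at least two descendants $n$ generations later with
probability at least some $\delta_0>0$. Let $N_t$ be the size of
generation $t$. If $S\le N_t$ of its vertices have two such descendants,
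then
$$1/N_{t+n}\le1/(N_t+S)\le\big(1-S/(2N_t)\big)/N_t.$$
Hence $E[1/N_t]\le(1-\delta_0/2)^{\lfloor t/n\rfloor}$. So there is a
constant $K_1$ such that generation $L_1=\lceil K_1\ell\rceil$ has at
least $D$ vertices with probability at least $1-1/D$.

Choose $K_2$ with $(c-c')K_2>K_1\log K+1$, and put
$T=\lceil K_2\ell^3\rceil$ and $L=L_1+T$. Let $\eta>0$ be small, and put
$w=w_0+\eta$ and $N=\lceil D^{w+\eta}\rceil<D$. Explore $L_1$
generations, keeping at most $N+1$ vertices in each. With probability at
least $1-1/D$ we end with $N+1$ vertices. At most one is joined to the
root by diagonal edges alone. Retain $N$ of the others.

{\em Step 2: finding a good line.} Apply Lemma \ref{L2} for $(c',w)$, so
that $\lambda\asymp\ell^{-2}$. Let $J_i$ be the interval of $y$ on which
the $i$th phase lies in $(0,\pi)$. Its endpoints are of order $1$ and
$D^{w/p_*}$. Choose a constant $y_0$ at which all phases are at least
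$\omega$.

Give each retained vertex the label $y_0$. A child of type $j$ of a
vertex $u$ of type $i$ gets the label of $u$ times $g_{c'}B^u_{ij}$.
Discard the child if its label is outside $J_j$. Explore the surviving
descendants until generation $L$ is known.

Let $q_i$ be $\phi_i$ on $J_i$ and zero elsewhere, multiplied by a common
constant so that $\max_{i,y}q_i(y)=\lambda/(2n)$. Since
$\phi_i(y_0)\ge\omega/C$ and $\phi_i\le CD^w$ on $J_i$, we have
$q_i(y_0)\ge C^{-1}\ell^{-3}D^{-w}$. The children of a surviving vertex
have phases within $O(\ell^{-1})$ of $(0,\pi)$, so $\phi_j\le0$ at those
which are discarded. Thus (\ref{eig}) gives, for $y\in J_i$,
\begin{align*}
&E\Big[1-\prod_j\big(1-q_j(g_{c'}B_{ij}y)\big)\Big]\\
&\quad\ge\Big(1-\frac\lambda2\Big)E\sum_jq_j(g_{c'}B_{ij}y)
\ge\Big(1-\frac\lambda2\Big)e^\lambda q_i(y)\ge q_i(y).
\end{align*}
By induction, a vertex of type $i$ and label $y$ has a surviving line of
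any prescribed length with probability at least $q_i(y)$. The probability
that none of the $N$ retained vertices has one of length $T$ is at most
$\exp(-D^\eta/(C\ell^3))\le1/D$.

Return the path to the first survivor in generation $L$. Its final label
is at least $1/C$, so its weight is at least
$$C^{-1}K^{-L_1}e^{(c-c')T/\ell^2}\ge C^{-1}D\ge e.$$

{\em Step 3: the cost.} Let $\tilde\phi_i$ and $\tilde\lambda$ be given by
Lemma \ref{L2} for $(c',w+2\eta)$. The functions
$f_i(y)=\tilde\phi_i(D^{\eta/p_*}y)$ satisfy (\ref{eig}) with gain
$g_{c'}$ and exponent $\tilde\lambda$. For $y$ within a factor $K$ of
$\bigcup_jJ_j$, their phases lie in a compact subset of $(0,\pi)$. For
such $y$ we therefore have $f_i(y)\ge C^{-1}\max_jf_j(y_0)>0$. In
particular, discarding a child only decreases the sum of the $f_i$. It
follows that a retained vertex has on average at most
$Ce^{\tilde\lambda t}$ surviving descendants $t$ generations later.

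Since $c'=\chi/w_0^2$, we have $\tilde\lambda T\le K_3\eta\ell$ for large
$D$, with $K_3$ independent of $\eta$. The expected number of inspections
is thus at most $C\ell^3D^{w_0+(2+K_3)\eta}$. As $w_0<1$, it remains to
take $\eta$ small. \hfill$\blacksquare$

{\em Proof of Theorem \ref{T2} ii):} Put $r=\lceil\ell^4\rceil$, $R=8rL$,
and $H=rL(D+1)$. In the iteration with gain $g_c$, let $W_i$ be the
largest weight of a path from $(i,0)$ stopped at its first time
$\le-H$. We shall prove that
\begin{align}
E\log W_i\ge1/2.\label{W}
\end{align}

{\em Step 1: a long path in the tree.} Apply Lemma \ref{L3} $R$ times,
starting from a root of type $i$ and restarting each time from the
endpoint just found. Stop if an attempt fails. With probability at least
$1-2R/D$ this gives a path $\Gamma$ of $RL$ edges, at least $R$ of which
are not diagonal. Every initial part of $\Gamma$ with at least $rL$ edges
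has weight at least $e^rK^{-L}\ge e$. The set $S$ of inspected vertices
satisfies $E|S|\le RD^{1-\eta_0}$.

{\em Step 2: transfer to the iteration.} Give each vertex $u$ an
independent array $\tau^u$ of uniform delays. The root has time $0$. The
child of type $j$ of a vertex $u$ of type $h$ and time $t$ has time
$t-1-\tau^u_{hj}$. In the order of inspection, each $u\in S$ assigns the
pair $(B^u,\tau^u)$ to its time, unless that time is already taken. Fill
the remaining times with independent pairs. Each inspected vertex and its
time are determined before its own pair is revealed. The resulting
sequence $(B(k),\tau(k))$ is therefore iid with the required law.

Condition on all the $B^u$, which fixes $\Gamma$ and $S$. Two distinct
vertices have equal times with probability at most $1/(D+1)$. Indeed, if
the tree path between them has a nondiagonal edge, their time difference
contains an independent uniform variable. If it has none, one vertex is
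an ancestor of the other and their times differ.

Consequently, except with probability $R^2LD^{-\eta_0}$, no inspected
vertex of $\Gamma$ shares its time with another vertex of $S$. In that
case $\Gamma$ is a path of the iteration, with the same weights. Each
nondiagonal edge independently spans at least $(D+1)/2$ time units with
probability at least $1/2$. By Hoeffding's inequality, $\Gamma$ reaches a
time $\le-H$ except with probability $e^{-R/8}$. It needs at least $rL$
edges to do so. We conclude that
\begin{align}
\mathbb P\{\log W_i<1\}\le D^{-\eta_0/2}.\label{bad}
\end{align}

{\em Step 3: the exceptional event.} From $(i,0)$ follow the first
nondiagonal edge whenever there is one, and the diagonal edge otherwise.
Times decrease, so each step uses a fresh pair $(B(k),\tau(k))$. By
irreducibility, each step spans at least $(D+1)/2$ with conditional
probability bounded away from zero. The number $\nu$ of steps needed to
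reach a time $\le-H$ is thus dominated by a sum of $2rL$ geometric
variables, and $E\nu^2\le C(rL)^2$. Since $\log W_i\ge-\nu\log K$, the
Cauchy--Schwarz inequality and (\ref{bad}) give (\ref{W}).

{\em Step 4: growth.} Starting from $(i,k)$, concatenate optimal paths of
this kind for as long as the current time is at least $H$. Finish with
any path to a nonpositive time, which has weight at least $K^{-H}$. A
piece starting at time $t$ depends only on the pairs in $(t-H,t]$, and it
ends in $[t-H-D,t-H]$. So the logarithms of the weights of successive
pieces are bounded by $H\log K$ in absolute value and have conditional
means at least $1/2$.

There are at least $r_k=\lfloor k/(H+D)\rfloor$ pieces. Azuma's inequality
and a union bound give $x_i(k)\ge C_D^{-1}e^{r_k/4}$ outside an event of
probability exponentially small in $k$. Apply the Borel--Cantelli lemma.
\hfill$\blacksquare$

{\em Proof of Theorem \ref{T1}:} We now drop the normalization
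$\gamma=0$. Suppose first that $\gamma\le0$. Put $p=p_*$, and take $v>0$
with $M(p)v=e^{p\gamma}v$. Since $y\mapsto y^p$ is subadditive and $B(k)$
is independent of the earlier states,
$$Ex_i(k)^p\le\sum_jM_{ij}(p)\,Ex_j\big(k-1-\tau_{ij}(k)\big)^p.$$
Let $h(k)$ be the least number of moves $t\mapsto t-1-\tau_{ij}(t)$, with
arbitrary $i,j$, that lead from $k$ to a nonpositive time. Induction
gives $Ex_i(k)^p\le Cv_ie^{p\gamma h(k)}$. By the Borel--Cantelli lemma,
a.s.\ $x_i(k)^p\le k^2e^{p\gamma h(k)}$ for all large $k$. For delays
$o(k)$ we have $h(k)/\log k\to\infty$, and for delays at most $D$ we have
$h(k)\ge k/(D+1)$. This proves i) and ii).

Now let $\gamma>0$. If $p_*<1$, then iii) follows from Theorem \ref{T2}
ii) and monotonicity in the gain. If $p_*=1$, we reduce to that case by
adding noise. For $s\ge1$, let $\zeta$ equal $s$ with probability
$1/(s+1)$ and $1/s$ otherwise. Then $E\zeta=1$, and
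$$E\zeta\log\zeta=\frac{s-1}{s+1}\log s$$
increases strictly from $0$ to $\infty$. With $\zeta$ independent of $B$,
the matrix $\zeta B$ satisfies A1) and has
$\tilde\Lambda(p)=\Lambda(p)+\log E\zeta^p$.

Since $\Lambda'(1)\le\Lambda(1)=\gamma$, some $s_0\ge1$ gives
$\tilde\Lambda'(1)=\tilde\Lambda(1)=\gamma$. For this value convexity
yields $\tilde\Lambda(p)\ge p\gamma$, and also $\tilde\Lambda(0)>0$. So
$\tilde\Lambda>0$ on $[0,1]$. This remains true for $s$ slightly above
$s_0$, and then $\tilde\Lambda'(1)>\tilde\Lambda(1)$. By the case already
treated, the solution $\tilde x$ driven by $\zeta(k)B(k)$, with iid
$\zeta(k)$, grows exponentially under uniform delays of large range.

A path uses each time at most once, so the conditional mean of
$\tilde x_i(k)$ given all $B(t)$ and $\tau(t)$ is $x_i(k)$. Markov's
inequality and the Borel--Cantelli lemma show that a.s.\
$x_i(k)\ge\tilde x_i(k)/k^2$ for all large $k$. \hfill$\blacksquare$

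{\em Proof of Theorem \ref{T3}:} Fix $0<\delta<\delta_-$ and put
$p=1/(1-\delta)\in(1,2)$. Constants may depend on the web.

{\em Step 1: a moment bound for all delays.} For small $\eta>0$ let
$v=\sum_{r\ge0}(1+\eta)^{-r}A^r\mathbf 1$, so that $v>0$ and
$Av\le(1+\eta)v$. Fix $i$, and define
$$U_i=\frac{(A_{\theta(k)}v)_i}{v_i},\quad
t=\frac{(Av)_i}{v_i}\le1+\eta,\quad s_h=\frac{a_{ih}v_h}{v_i}.$$
Then $U_i=t$ if $\theta(k)=i$, and $U_i=1+s_h-a_{hi}$ if
$\theta(k)=h\ne i$. Hence
$$nE(U_i-1)=2(t-1),\quad nE(U_i-1)^2\le(t-1)^2+t^2+1.$$
Concavity of $y^{p-1}$ gives
\begin{align}
y^p\le1+p(y-1)+(p-1)(y-1)^2,\quad y\ge0.\label{ineq}
\end{align}
It follows that
$$n(EU_i^p-1)\le2p(t-1)+2(p-1)(t^2-t+1).$$
The right side increases with $t\ge0$, so it is at most $2(p-1)+O(\eta)$.
On the other hand,
$$\beta^{-p}=\Big(1+\frac{2\alpha}{n(1-\alpha)}\Big)^p
\ge1+\frac{2p\alpha}{n(1-\alpha)},$$
and $p-1=p\delta<p\alpha/(1-\alpha)$. For small $\eta$ we obtain
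\begin{align}
\varrho:=\beta\max_i\|U_i\|_p<1.\label{rho}
\end{align}
Minkowski's inequality, applied conditionally on $\theta(k)$, now gives
$$\frac{\|x_i(k)\|_p}{v_i}\le
\varrho\max_{j,\,l<k}\frac{\|x_j(l)\|_p}{v_j}+\frac{\alpha_1}{nv_i}.$$
Therefore $\sup_{i,k}\|x_i(k)\|_p<\infty$. Also $(EB)v\le\varrho v$.

{\em Step 2: sums of errors.} We have
$EA_{\theta(k)}=\frac2nA+\frac{n-2}{n}I$, so (\ref{pr}) gives
$x^*=(EB)x^*+\frac{\alpha_1}{n}\mathbf 1$. The error $e(k)=x(k)-x^*$
satisfies
\begin{align*}
e_i(k)&=\sum_j(EB_{ij})\,e_j\big(k-1-\tau_{ij}(k)\big)+\xi_i(k),\\
\xi_i(k)&=\sum_j\big(B_{ij}(k)-EB_{ij}\big)x_j\big(k-1-\tau_{ij}(k)\big).
\end{align*}
The $\xi(k)$ are martingale differences bounded in $L^p$. Expanding along
paths with the weights $EB_{ij}$, we get
$$e(k)=e^0(k)+\sum_{l=1}^kG(k,l)\xi(l).$$
Here $G(k,l)$ collects the paths from time $k$ to time $l$, and $e^0(k)$
is the contribution of the initial values. Both are deterministic.

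The paths with $h$ edges from a given site have total weight at most
$C\varrho^h$. For $k\le N$ and $d=d(N)$, each edge spans at most $d+1$
time units. Hence
$$\sum_l\|G(k,l)\|\le C,\quad\|G(k,l)\|\le C\varrho^{(k-l)/(d+1)},$$
and $\sum_{k\le N}\|e^0(k)\|\le Cd$.

For an interval $J\subset[1,N]$ put $w_l=\sum_{k\in J}\|G(k,l)\|$, with
$G(k,l)=0$ for $k<l$. Then $w_l\le Cd$ and $\sum_lw_l\le C|J|$. Martingale
differences $X_l$ satisfy $E|\sum X_l|^p\le C\sum E|X_l|^p$ for
$1<p\le2$, by Burkholder's inequality \cite{Bur}. Consequently
\begin{align}
E\Big\|\sum_{k\in J}\big(e(k)-e^0(k)\big)\Big\|^p
\le C\sum_lw_l^p\le C|J|d^{p-1}.\label{int}
\end{align}

{\em Step 3: conclusions.} If $d(N)\le N$, then (\ref{int}) yields
$$E\|\overline x_N-x^*\|^p\le C\big(d(N)/N\big)^{p-1},$$
which proves i).

For ii), choose $\delta$ so that $b(p-1)>1$. The last bound is then
summable along $N_m=\lceil(1+\epsilon)^m\rceil$, so
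$\overline x_{N_m}\to x^*$ a.s. Since $x(k)\ge0$, the vector
$k\overline x_k$ is nondecreasing in $k$. Interpolating between the $N_m$
and letting $\epsilon\downarrow0$ along a sequence proves ii).

For iii), take $N=2^m$. Every initial segment of $[1,N]$ is a disjoint
union of dyadic intervals, at most one of each length. Sum (\ref{int})
over the dyadic intervals of each length, and then apply Minkowski's
inequality over the $m+1$ lengths. This bounds the $L^p$ norm of
$\max_{k\le N}k\|\overline x_k-x^*\|$ by $C(m+1)N^{1-(1-a)\delta}$. By the
Borel--Cantelli lemma, a.s.\ the maximum is eventually at most
$m^3N^{1-(1-a)\delta}$. As $\delta<\delta_-$ is arbitrary, iii) follows.
\hfill$\blacksquare$

{\em Proof of Theorem \ref{T4}:} Number the pages modulo $3$, with
$a_{i,i-1}=1$. Then $\beta=3(1-\alpha)/(3-\alpha)$, and (\ref{drpa}) reads
\begin{align*}
x_i(k)={}&\beta I_{[\theta(k)=i-1]}x_i(k-1)+\alpha_1/3\\
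&+\beta I_{[\theta(k)\in\{i-1,i\}]}x_{i-1}\big(k-1-\tau_{i,i-1}(k)\big).
\end{align*}
A {\em hold} on $(k_0,k_0+L]$ means that $\tau_{ij}(k)=k-1-k_0$ for
$i\ne j$ throughout this interval. Neighbors' values are thus frozen at
time $k_0$. During a hold, $x_i(k_0+t)\ge V_tx_{i-1}(k_0)$, where $V_0=0$
and
$$V_t=\beta I_{[\theta(k_0+t)=i-1]}V_{t-1}
+\beta I_{[\theta(k_0+t)\in\{i-1,i\}]}.$$
Put $V=V_L$. Then $\mathbb P\{V>0\}=2/3$, and $EV$ increases to
$2\beta/(3-\beta)=1-\alpha$ as $L\to\infty$.

Let $q>1$ satisfy $1-1/q>\delta_+$. H\"older's inequality gives
$EV^q\ge(EV)^q(3/2)^{q-1}$, which exceeds $1$ for large $L$. Fix such an
$L$. Since $EV<1$, there is $\kappa\in(1,q)$ with $EV^\kappa=1$, and
$m_0=E[V^\kappa\log V]>0$ by convexity.

Let $\Pi$ be a product of $r(y)=\lceil(1+\epsilon)m_0^{-1}\log y\rceil$
independent copies of $V$. Under the law with density $\Pi^\kappa$, the
law of large numbers shows that $y\le\Pi\le y^{1+2\epsilon}$ with
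probability tending to $1$ as $y\to\infty$. For small $\epsilon$ and large
$y$ we obtain
$$\mathbb P\{\Pi\ge y\}\ge\tfrac12y^{-\kappa(1+2\epsilon)}\ge y^{-q}.$$
All states at positive times are at least $\alpha_1/3$. Consider $r(y)$
consecutive holds of length $L$ starting at a positive time. Following
the cycle backward from page $1$, we see that they end with
$x_1\ge\alpha_1y/3$ on an event of probability at least $y^{-q}$. This
event depends only on the choices $\theta(k)$ within these holds.

For i), choose $q$ with $\delta_+<1-1/q<\delta$, and use holds of length
$L$ forever. For large $m$ and $y=(2^m/m)^{1/q}$, the interval
$(2^m,2^{m+1}]$ contains at least $2^m/(Cm)$ disjoint groups of $r(y)$
holds. The corresponding events are independent, and their probabilities
have an infinite sum over all $m$. Hence a.s.\
$x_1(k)\ge C^{-1}(k/\log k)^{1/q}$ infinitely often. But
$\|\overline x_k-x^*\|=O(k^{-\delta})$ would imply
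$$x(k)-x^*=k(\overline x_k-x^*)-(k-1)(\overline x_{k-1}-x^*)
=O(k^{1-\delta}),$$
and $1-\delta<1/q$.

For ii), choose $q$ with $1-1/q>\delta_+$ and $b(q-1)<1$. For large $m$,
split $(2^m,2^{m+1}]$ into $\lceil m^b\rceil$ nearly equal segments, and
put $y=m^{(1+b)/q}$. Begin each segment with $r(y)=O(\log m)$ holds of
length $L$, and make the rest of it a single hold. The delays are
$O(k/\log^bk)$.

With probability at least $y^{-q}/2$, the short holds produce
$x_1\ge\alpha_1y/3$ as above and $\theta(k)\in\{1,2\}$ during at least
half of the long hold. At each such step $x_2(k)\ge\beta\alpha_1y/3$, so
$\|\overline x_{2^{m+1}}\|\ge C^{-1}y/m^b$. These events are independent,
and the sum of their probabilities diverges like $\sum_m1/m$. Infinitely
many of them occur a.s., and $y/m^b\to\infty$ because $b(q-1)<1$.
\hfill$\blacksquare$

\section{Extension to Simultaneous Updates by Several Pages}

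In the second protocol of \cite{IT}\cite{ZCF}, each page updates at each
step independently with probability $\mu\in(0,1)$. Let $\sigma_i(k)$ be
the corresponding Bernoulli variables, and define
$$(A_\sigma)_{ij}=\begin{cases}a_{ij},&\sigma_i=1\mbox{ or }\sigma_j=1,\\
1-\sum_h\sigma_ha_{hi},&i=j,\ \sigma_i=0,\\0,&\mbox{otherwise.}
\end{cases}$$
Put $\nu=\mu(2-\mu)$ and $\alpha_2=\alpha\nu/(1-\alpha+\alpha\nu)$. In
(\ref{drpa}), replace $\alpha_1$ by $\alpha_2$, and take
$\beta=1-\alpha_2$ and $B(k)=\beta A_{\sigma(k)}$.

\begin{theorem}\label{T5}
For this protocol, with delays independent of $\{\sigma(k)\}$, Theorem
\ref{T3} holds with $\delta_-$ replaced by
$$\min\Big\{\frac12,\ \frac{\alpha(2-\mu)}{2(1-\alpha)(1-\mu)^2}\Big\}.$$
\end{theorem}

{\em Proof:} We have $EA_\sigma=\nu A+(1-\nu)I$ and
$\beta^{-1}=1+\alpha\nu/(1-\alpha)$, so
$x^*=(EB)x^*+\frac{\alpha_2}{n}\mathbf 1$. It suffices to verify
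(\ref{rho}), with $U_i=(A_\sigma v)_i/v_i$ and the other notation as
before.

If $\sigma_i=1$, then $U_i=t$. Otherwise
$U_i-1=\sum_{h\ne i}\sigma_h(s_h-a_{hi})$, which has mean $\mu(t-1)$ and
variance at most $\mu(1-\mu)(t^2+1)$. By (\ref{ineq}),
\begin{align*}
EU_i^p-1\le{}&p\nu(t-1)+(p-1)\nu(t-1)^2\\
&+(p-1)\mu(1-\mu)^2(t^2+1).
\end{align*}
The right side increases with $t\ge0$ and equals $2(p-1)\mu(1-\mu)^2$ at
$t=1$. For $\delta=1-1/p$ below the stated bound, this is less than
$p\alpha\nu/(1-\alpha)\le\beta^{-p}-1$. Thus (\ref{rho}) holds for small
$\eta$. \hfill$\blacksquare$

\begin{remark}
At $\alpha=0.15$ the exponent in Theorem \ref{T5} equals $1/2$ whenever
$\mu\ge1/2$. Updating half of the pages at each step therefore preserves
the rate of \cite{ZCF} on every web, under all bounded delays that are
independent of the updates. By Theorem \ref{T4}, updating one page at a
time does not.
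\end{remark}

\section{Concluding Remarks}

For iid nonnegative iterations satisfying A1), and delays independent of
the matrices, we have located the threshold of almost sure stability
under all bounded delays. When $p_*<1$ we have also found the leading
correction for a given delay bound. For DRPA with small $\alpha$, both the
worst-case convergence exponent and the critical power $b$ for delays of
size $k/\log^bk$ are determined up to constant factors.

Several questions remain open. The exact exponent for DRPA lies between
$\delta_-$ and $\delta_+$ when $\alpha<1/3$, and we have not identified
it. We do not know the size of the correction in Theorem \ref{T2} when
$p_*=1$, or an exact criterion for matrices with signs. It would also be
of interest to treat Markov randomization, and delays that react to the
random choices.

\begin{thebibliography}{99}

\bibitem{IT} H. Ishii and R. Tempo, ``Distributed randomized algorithms
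for the PageRank computation,'' {\em IEEE Trans. Autom. Control}, vol.
55, 2010.

\bibitem{ZCF} W. Zhao, H.-F. Chen, and H.-T. Fang, ``Convergence of
distributed randomized PageRank algorithms,'' arXiv:1305.3178, 2013.

\bibitem{Rav} C. Ravazzi, P. Frasca, R. Tempo, and H. Ishii, ``Ergodic
randomized algorithms and dynamics over networks,'' {\em IEEE Trans.
Control Netw. Syst.}, vol. 2, 2015.

\bibitem{SI} A. Suzuki and H. Ishii, ``Efficient PageRank computation via
distributed algorithms with web clustering,'' arXiv:1907.09979, 2019.

\bibitem{Cha} T. Charalambous, C. N. Hadjicostis, M. G. Rabbat, and M.
Johansson, ``Totally asynchronous distributed estimation of eigenvector
centrality in digraphs with application to the PageRank problem,'' in
{\em Proc. IEEE Conf. Decision Control}, 2016.

\bibitem{CM} D. Chazan and W. Miranker, ``Chaotic relaxation,''
{\em Linear Algebra Appl.}, vol. 2, 1969.

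\bibitem{BT} D. P. Bertsekas and J. N. Tsitsiklis, {\em Parallel and
Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{FCJ} H. R. Feyzmahdavian, T. Charalambous, and M. Johansson,
``Asymptotic stability and decay rates of homogeneous positive systems
with bounded and unbounded delays,'' arXiv:1406.7210, 2014.

\bibitem{CMRW} C. Carter, J. Murri, D. Reber, and B. Webb, ``A simple
stability criterion for dynamical systems with stochastic switching
and/or stochastic time-delays,'' {\em Nonlinearity}, vol. 35, 2022.

\bibitem{DS} B. Derrida and H. Spohn, ``Polymers on disordered trees,
spin glasses, and traveling waves,'' {\em J. Stat. Phys.}, vol. 51, 1988.

\bibitem{CV} F. Comets and V. Vargas, ``Majorizing multiplicative
cascades for directed polymers in random media,'' {\em ALEA}, vol. 2,
2006.

\bibitem{CD} J. Cook and B. Derrida, ``Lyapunov exponents of large,
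sparse random matrices and the problem of directed polymers with complex
random weights,'' {\em J. Stat. Phys.}, vol. 61, 1990.

\bibitem{BD} E. Brunet and B. Derrida, ``Shift in the velocity of a front
due to a cutoff,'' {\em Phys. Rev. E}, vol. 56, 1997.

\bibitem{GHS} N. Gantert, Y. Hu, and Z. Shi, ``Asymptotics for the
survival probability in a killed branching random walk,'' {\em Ann. Inst.
H. Poincar\'e Probab. Stat.}, vol. 47, 2011.

\bibitem{BG} J. B\'erard and J.-B. Gou\'er\'e, ``Brunet--Derrida behavior
of branching-selection particle systems on the line,'' {\em Comm. Math.
Phys.}, vol. 298, 2010.

\bibitem{K78} H. Kesten, ``Branching Brownian motion with absorption,''
{\em Stochastic Process. Appl.}, vol. 7, 1978.

\bibitem{K73} H. Kesten, ``Random difference equations and renewal theory
for products of random matrices,'' {\em Acta Math.}, vol. 131, 1973.

\bibitem{Bur} D. L. Burkholder, ``Distribution function inequalities for
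martingales,'' {\em Ann. Probab.}, vol. 1, 1973.

\end{thebibliography}

\end{document}
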